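\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\def\R{\mathbb R}
\def\A{\mathcal A}\def\B{\mathcal B}\def\C{\mathcal C}\def\D{\mathcal D}
\def\E{\mathcal E}\def\G{\mathcal G}\def\M{\mathcal M}\def\cP{\mathcal P}
\def\cR{\mathcal R}\def\cS{\mathcal S}\def\T{\mathcal T}\def\V{\mathcal V}
\def\W{\mathcal W}\def\X{\mathcal X}\def\Y{\mathcal Y}\def\Z{\mathcal Z}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\dO}{\Delta_\Omega}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\spk}{sp}
\DeclareMathOperator{\RSE}{RSE}
\DeclareMathOperator{\sign}{sign}

\title{Spurious Local Minima of Multi-Tubal Rank Tensor Factorization\\
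and Related Sampling Thresholds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\textbf{Abstract.}
Yu, Zhang and Huang complete a third order tensor by coupling three tubal factorizations, and prove that their method MTRTC approaches stationary points. We show that this cannot be strengthened to recovery from almost every starting point, even when a quarter of the entries is known. Let each entry of a large cubic tensor be observed independently with fixed probability $p$. For equal weights and $p<0.262$, we construct an incoherent tensor of multi-tubal rank $(3,3,3)$ for which the model with the correct factor width has, with high probability, exponentially many local minima with relative error bounded away from zero. Each lies in an open set that MTRTC with fixed width never leaves. For $p\le1/45$, rank $(1,1,1)$ suffices and the error is at least $3/4$. Conversely, for $p>0.275$ and fixed rank, every local minimum has vanishing relative error, unless its error has a non-negligible part in abnormally large entries. Both bounds are given for all weights. They coincide when at most two modes are used: the threshold is $\sqrt5-2$ for two equal weights, and zero for one mode. The obstruction is therefore created by the coupling.

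\section{Introduction}

The t-product \cite{KM11} turns a third order tensor into a family of matrices by a Fourier transform along one mode, and the largest rank in this family is the tubal rank. An incoherent $n\times n\times n$ tensor of tubal rank $r$ can be completed by convex optimization from $rn^2$ random entries, up to logarithmic factors \cite{ZA17,LFLY18}. A cheaper method, TCTF, fits a t-product of two thin tensors to the data \cite{ZLLZ18}.

The transform can be taken along any of the three modes. Convex models that use all of them were studied in \cite{ZHZ18,WLJZ20}. Yu, Zhang and Huang \cite{YZH20} called the resulting vector of ranks the multi-tubal rank. In analogy with the parallel matrix factorization of \cite{XHYS15}, they proposed the model
\begin{equation}\label{model}
\min_{\C,\X_u,\Y_u}\ f=\sum_{u=1}^3\Big(\frac{\alpha_u}{2}\|\X_u*_u\Y_u-\C\|_F^2
+\frac\lambda2\big(\|\X_u\|_F^2+\|\Y_u\|_F^2\big)\Big),
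\quad\mbox{s.t.}\quad P_\Omega(\C-\M)=0 .
\end{equation}
Here $\M$ is the unknown tensor, $\Omega$ is the observed set, $*_u$ is the t-product along mode $u$, $\lambda>0$, and the weights $\alpha_u\ge0$ sum to one. Their algorithm MTRTC updates $\C$, the $\X_u$ and the $\Y_u$ in turn. They prove that its accumulation points are stationary, and they report recovery at lower sampling ratios than TCTF.

For a single factorization, convergence results of this type can often be upgraded because there are no spurious local minima. This is known for positive semidefinite matrix completion with a penalty on large rows \cite{GLM16}, for low tubal rank completion from sampled tubes \cite{ACT22}, and for low tubal rank sensing under a restricted isometry condition \cite{AHLL26}. The known counterexamples closest to ours use a badly conditioned measurement operator \cite{ZJSL18,ZSL19} or a designed sampling pattern \cite{YZLS22}. For convex penalties, it is known that combining several structures gives essentially no gain in sample size over the best single one \cite{OJFEH15}.

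We prove that in \eqref{model} the combination is \emph{worse} than each of its parts, under uniformly random sampling, and we locate the sampling ratio at which this stops. Let $p\in(0,1)$ be a fixed sampling ratio and let $n\to\infty$. We give explicit numbers $p_-(\alpha)\le p_+(\alpha)$ with the following properties, both holding with high probability.
\begin{itemize}
\item If $p<p_-(\alpha)$, there is an incoherent tensor of multi-tubal rank $(3,3,3)$ for which \eqref{model}, with factors of width $3$, has $e^{cn}$ separated local minima of relative error at least $c>0$. Each lies in an open set that traps MTRTC with fixed width, and their errors are spread over the entries (Theorem \ref{th:low}).
\item If $p>p_+(\alpha)$ and the width is fixed and at least the true rank, every local minimum whose error is spread over the entries has relative error $o(1)$ (Theorem \ref{th:up}).
\end{itemize}
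For one mode $p_+=0$. As soon as two weights are positive, $p_->0$, so that a number of entries of order $n^3$ is needed to remove these minima. The two numbers coincide when some weight is zero or one weight dominates. For three equal weights they are $0.2622\ldots$ and $0.2749\ldots$, and we do not close this gap. To our knowledge, the local minima of \eqref{model} have not been studied before. Our lower bound concerns the worst tensor and an open set of starting points. It says nothing about random or spectral initialization, and it does not conflict with the experiments in \cite{YZH20}.

Section 2 defines the thresholds and gives a $2\times2\times2$ example that explains the mechanism. Section 3 constructs the spurious minima. Section 4 proves the converse, and Section 5 concludes.

\section{Basins and thresholds: definition and motivation}

We begin with notation. Tensors are real and of size $n\times n\times n$ unless stated otherwise. For complex arrays, $\ip\cdot\cdot$ is the real part of the Hermitian inner product. The norm $\|\cdot\|_\infty$ is the largest modulus of an entry, and $Z^\dagger$ is the pseudoinverse of a matrix. Every index belongs to $\Omega$ independently with probability $p\in(0,1)$, and
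\[
\beta=1-p,\qquad q=p/\beta,\qquad \dO=P_\Omega-pI .
\]
The parameters $p,\alpha,\lambda$ are fixed. Positive constants $c,K$, and those in $O(\cdot)$, depend only on $p$ and $\alpha$ and may change from line to line. The meaning of ``large $n$'' may also depend on $\lambda$ in Section 3.

\subsection{The factorization model and its basins}

As in \cite{YZH20}, $\bar A_u^{(l)}$ is the $l$-th mode-$u$ slice of $\A$ after the unnormalized discrete Fourier transform along mode $u$. Then $\|\A\|_F^2=\frac1n\sum_l\|\bar A_u^{(l)}\|_F^2$, and $*_u$ multiplies these slices as matrices. Put $r_u(\A)=\max_l\rank\bar A_u^{(l)}$. The multi-tubal rank is $(r_1(\A),r_2(\A),r_3(\A))$. The factors in \eqref{model} have \emph{width} $r$ if their transformed slices have sizes $n\times r$ and $r\times n$. If $r_u(\Z)\le r$, the singular value decompositions of the slices give
\begin{equation}\label{tnn}
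\min_{\X*_u\Y=\Z}\tfrac12\big(\|\X\|_F^2+\|\Y\|_F^2\big)
=\|\Z\|_{*,u}:=\frac1n\sum_l\|\bar Z_u^{(l)}\|_*\le\sqrt r\,\|\Z\|_F ,
\end{equation}
where the minimum is over real factors of width $r$.

Let $\hat\A$ be the unitary Fourier transform of $\A$ along all three modes, indexed by $\mathbb Z_n^3$. Its slices are called the \emph{Fourier slices} of $\A$. Up to the factor $\sqrt n$ and multiplication by unitary Fourier matrices on both sides, the mode-$u$ Fourier slices are the matrices $\bar A_u^{(l)}$. The model is symmetric in the modes, so we assume $\alpha_1\ge\alpha_2\ge\alpha_3$. Factors of weight zero enter $f$ only through the penalty, and we omit them.

For a tuple $W=(\W_u)_u$ of tensors, write $\W_\alpha=\sum_u\alpha_u\W_u$. Tuples carry the inner product $\ip WV=\sum_u\alpha_u\ip{\W_u}{\V_u}$ and its norm, so that $\|\W_\alpha\|_F\le\|W\|$. Define
\[
QW=(\W_u-\beta\W_\alpha)_u,\qquad Q_\Omega W=(\W_u-P_{\Omega^c}\W_\alpha)_u=QW+(\dO\W_\alpha)_u .
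\]
These operators are self-adjoint, with $pI\preceq Q\preceq I$ and $0\preceq Q_\Omega\preceq I$. For a feasible point of \eqref{model}, put $\Z_u=\X_u*_u\Y_u$ and $\D_u=\Z_u-\M$. Completing the square in $\C$ gives
\begin{equation}\label{elim}
f=\tfrac12\|\C-\M-P_{\Omega^c}\D_\alpha\|_F^2+\tfrac12\ip D{Q_\Omega D}
+\frac\lambda2\sum_u\big(\|\X_u\|_F^2+\|\Y_u\|_F^2\big).
\end{equation}
The relative error is $\RSE=\|\C-\M\|_F/\|\M\|_F$. To measure how much of an error lies in large entries, we use
\[
\spk_\mu(\D)=\min\{\|\D-\D'\|_F:\ \|\D'\|_\infty\le\mu\}.
\]

One iteration of MTRTC minimizes $f$ over $\C$. It then minimizes $f$ plus a proximal term over the $\X_u$, and then likewise over the $\Y_u$. The algorithm also has a step that lowers overestimated widths. We keep the widths fixed, as the convergence proof in \cite{YZH20} does; in our examples they equal the true rank of every slice.

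\begin{definition}\textbf{(Basin)}
A basin is a nonempty connected component of the set of feasible points with $f<a$, for some $a\in\R$.
\end{definition}

\begin{lemma}\label{lem:basin}
A basin is open in the feasible affine space and contains a local minimizer of \eqref{model}. If MTRTC with fixed width starts in a basin, all its iterates stay there.
\end{lemma}
\begin{proof}
A component of an open set is open. Since $f$ is coercive, it attains its minimum over the closure of the basin. This minimum is below $a$, so it is attained in the basin. Finally, each update changes one block of variables, in which $f$ is convex, and does not increase $f$. Hence $f<a$ on the whole segment from the old point to the new one.
\end{proof}

\begin{definition}\textbf{(Thresholds)}
Put $s_u=1-\beta\alpha_u$, $w_u=\alpha_us_u$ and $w_{23}=w_2+w_3$. Let
\[
h_-(w_1,w_{23})=\sqrt{w_1w_{23}},\qquad
h_+(w_1,w_{23})=\begin{cases}\sqrt{w_1w_{23}},& w_1\ge w_{23},\\ (w_1+w_{23})/2,& w_1<w_{23}.\end{cases}
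\]
Define $p_\pm(\alpha)$ as the solution $p$ of $q=h_\pm(w_1,w_{23})$, and as $0$ if $\alpha=(1,0,0)$.
\end{definition}

The functions $h_\pm$ are continuous, increasing and homogeneous of degree one. For $\alpha_u>0$, the ratio $w_u/q$ is strictly decreasing in $p$. Hence the solutions are unique, $p<p_-$ means $q<h_-$, and $p>p_+$ means $q>h_+$. Note that $s_u\ge p$ and $w_1\ge w_2\ge w_3$. Thus $h_+\le\frac{3}{2\sqrt2}h_-<1.061\,h_-$, and $p_-=p_+$ if $\alpha_3=0$. Table \ref{tab} lists some values.

\begin{table}[htbp]
\centering
\caption{The thresholds for some weights, to four decimals}\label{tab}
\begin{tabular}{lcccc}
\toprule
$\alpha$ & $(1,0,0)$ & $(0.8,0.1,0.1)$ & $(\frac12,\frac12,0)$ & $(\frac13,\frac13,\frac13)$\\
\midrule
$p_-$ & $0$ & $0.1843$ & $\sqrt5-2\approx0.2361$ & $0.2623$\\
$p_+$ & $0$ & $0.1843$ & $\sqrt5-2\approx0.2361$ & $(\sqrt{57}-7)/2\approx0.2749$\\
\bottomrule
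\end{tabular}
\end{table}

We use two standard estimates for the sampling operator.

\begin{lemma}\label{lem:samp}
\begin{enumerate}
\item[(1).] For a fixed real $\A$ and a fixed complex $\B$, we have $|\ip{\dO\A}\B|\le t\|\A\|_\infty\|\B\|_F$ with probability at least $1-2e^{-2t^2}$.
\item[(2).] Let $\Lambda\subset\mathbb Z_n^3$ be a fixed set of $O(n^2)$ frequencies, and let $\Pi_\Lambda$ project onto the complex tensors with Fourier support in $\Lambda$. For large $n$, the operator norm of $\Pi_\Lambda\dO\Pi_\Lambda$ is $O(\sqrt{\log n/n})$ with probability at least $1-n^{-5}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Part (1) is Hoeffding's inequality. The operator in (2) is $\sum_x(1_{x\in\Omega}-p)v_xv_x^*$, where $\|v_x\|^2=L:=|\Lambda|/n^3$ and $\sum_xv_xv_x^*=\Pi_\Lambda$. Each term has norm at most $L$, and so does the sum of the expected squares. By the matrix Bernstein inequality \cite{T12}, the norm exceeds $t$ with probability at most $2|\Lambda|\exp(-t^2/(2L+2Lt/3))$.
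\end{proof}

\subsection{The mean model and a motivating example}

Replace $Q_\Omega$ by its expectation $Q$ and drop the penalty. The resulting problem makes sense for small complex tensors, which will later serve as blocks of $\hat\M$. For these tensors, ``slice'' means an ordinary slice $A_u^{(l)}$.

\begin{definition}\textbf{(Seed)}
Let $\T\in\mathbb C^{d\times d\times d}$ have all its $3d$ slices of rank $r$. On the manifold of tuples $Z=(\Z_u)$ in which every mode-$u$ slice of $\Z_u$ has rank $r$, consider
\[
F(Z)=\tfrac12\ip D{QD},\qquad \D_u=\Z_u-\T .
\]
The pair $(\T,Z)$ is a seed of rank $r$ if $Z$ is a critical point of $F$ with positive definite Hessian and $\D_\alpha\ne0$.
\end{definition}

We recall the usual chart. Let $Z=U\Sigma V^*$ be a compact singular value decomposition of a matrix of rank $r$, and let $P_U^\perp,P_V^\perp$ be the complementary projections. A matrix $W$ is tangent if $P_U^\perp WP_V^\perp=0$. Suppose that $Z'-Z$ has tangent component $W$ with $\|W\|_F<\sigma_r(Z)$. By Schur complementation, $\rank Z'\le r$ if and only if
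\begin{equation}\label{chart}
Z'=Z+W+\psi(W),\qquad \psi(W)=P_U^\perp WV(\Sigma+U^*WV)^{-1}U^*WP_V^\perp .
\end{equation}
The matrix $\psi(W)$ has rank at most $r$ and equals $P_U^\perp WZ^\dagger WP_V^\perp+O(\|W\|_F^3)$.

Put $\cR_u=\beta\D_\alpha-\D_u$, so that $R=-QD$. A tuple $Z$ is critical if and only if every mode-$u$ slice of $\cR_u$ is normal at the corresponding slice of $\Z_u$. The Hessian on tangent tuples is then
\begin{equation}\label{hess}
H(W)=\ip W{QW}-2\sum_u\alpha_u\sum_l\ip{R_u^{(l)}}{W_u^{(l)}(Z_u^{(l)})^\dagger W_u^{(l)}}.
\end{equation}
Suppose that a slice is $Z=\sigma ab^*$ and its residual is $R=\pm\kappa\sigma xy^*$, with unit vectors $x\perp a$ and $y\perp b$. Then
\begin{equation}\label{rot}
2|\ip R{WZ^\dagger W}|\le2\kappa\,|x^*Wb|\,|a^*Wy|\le\kappa\|W'\|_F^2 ,
\end{equation}
where $W'$ is the projection of $W$ onto the span of $xb^*$ and $ay^*$. We call these two matrices the \emph{rotation directions}. They are the only source of negative curvature. In the counterexamples of \cite{ZJSL18,ZSL19}, it is offset by a measurement operator that gives extra weight to such directions. In \eqref{model}, the other modes can play this role.

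\begin{lemma}\label{lem:seed1}
For equal weights and $p\le1/45$, there is a seed of rank $1$ with $d=2$ and $\|\D_\alpha\|_F^2\ge0.64\|\T\|_F^2$.
\end{lemma}
\begin{proof}
Choose $t\in(0,0.1]$ with $p=t(1-3t)/(3+t)$, and put $\kappa=t(1-t)/(1+t)$. Every slice of a $2\times2\times2$ tensor contains exactly one of the two diagonal positions $111$ and $222$. Write each slice with that position at the upper left. Let all mode-$u$ slices of $\Z_u$ and of a tensor $\cR_u$ be
\[
\begin{pmatrix}1&t\\t&t^2\end{pmatrix}\qquad\mbox{and}\qquad
\kappa\begin{pmatrix}t^2&-t\\-t&1\end{pmatrix},
\]
respectively. Let every entry of $\T$ be $1+\kappa t^2/p$.

Since $t(1-\kappa)=t^2+\kappa$, the tensor $\Z_u+\cR_u$ does not depend on $u$. The diagonal and off-diagonal entries of $\Z_\alpha$ are $1$ and $(2t+t^2)/3$. Those of $\cR_\alpha$ are $\kappa t^2$ and $\kappa(1-2t)/3$. The choice of $t$ therefore gives $\cR_\alpha=p(\T-\Z_\alpha)$, and hence $\cR_u=\beta\D_\alpha-\D_u$. The slices of $\cR_u$ are normal, so $Z$ is critical. The six off-diagonal entries of $\Z_\alpha$ are at most $0.07$, which gives $\|\D_\alpha\|_F^2\ge\frac68(0.93)^2\|\T\|_F^2$.

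Let $N_u$ and $P_u'$ project onto the normal and the rotation directions in mode $u$. By \eqref{rot}, $H(W)\ge J-\beta\|\Y\|_F^2$, where $\Y=\W_\alpha$ and $J=\frac13\sum_u(\|\W_u\|_F^2-\kappa\|P_u'\W_u\|_F^2)$. The Cauchy--Schwarz inequality, applied to $\|\Y\|_F^2=\frac13\sum_u\ip\Y{\W_u}$, gives
\[
\|\Y\|_F^4\le J\Big(\|\Y\|_F^2-A^2+\frac{\kappa}{1-\kappa}B^2\Big),\qquad
A^2=\tfrac13\sum_u\|N_u\Y\|_F^2,\quad B^2=\tfrac13\sum_u\|P_u'\Y\|_F^2 .
\]
We have $1/\beta=1+q$ and $\kappa/(1-\kappa)\le t$. So it suffices to show that $q\|\Y\|_F^2+A^2>tB^2$ for $\Y\ne0$.

Let $y_d$ and $y_o$ be the norms of the diagonal and off-diagonal parts of $\Y$. The normal coefficient of a slice $(y_{ij})$ is $(t^2y_{11}-ty_{12}-ty_{21}+y_{22})/(1+t^2)$. Among the six slices, each off-diagonal entry occurs once as $y_{22}$ and twice as $y_{12}$ or $y_{21}$. Hence
\[
A\ge\frac{(1-2t)y_o}{\sqrt3(1+t^2)}-t^2y_d\ge0.45\,y_o-t^2y_d,\qquad B\le y_o+\sqrt2\,ty_d .
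\]
It follows that $A^2\ge0.15y_o^2-3t^4y_d^2$ and $tB^2\le0.15y_o^2+6t^3y_d^2$. Since $6t^3+3t^4\le0.063t$ and $q>p\ge0.22t$, the required inequality holds.
\end{proof}

In this example $\T$ is constant, while the $\Z_u$ are nearly diagonal. One mode alone could rotate its slices towards $\T$. The other two modes penalize that rotation.

\section{Spurious local minima below the threshold}

We first construct seeds for every $p<p_-(\alpha)$. We then pass from the mean model to model \eqref{model} with random sampling.

\subsection{A seed of rank three}

The construction has two ingredients. Large pivots make the three modes see the same variables through three different Schur complements. A coloured graph makes the rotation directions of each mode almost normal in the other modes.

\begin{lemma}\label{lem:seed3}
If $p<p_-(\alpha)$, there is a seed of rank $3$.
\end{lemma}
\begin{proof}
Put $\xi=\sqrt{w_1}$, $\zeta=\sqrt{w_{23}}$, $\theta=q/(\xi\zeta)<1$ and $\kappa_u=\theta s_u$. Fix an integer $m$ with $2m^{-1/2}<(1-\theta)p$.

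\emph{Step 1. The graph.}
Take a complete bipartite graph whose sides $V_1,V_2$ are copies of $\mathbb Z_{3m}$. Colour each edge by the sum of its ends modulo $3$, and name the colours $1,2,3$. Every vertex meets $m$ edges of each colour. The indices of mode $u$ are the vertices and the edges of colour $u$, so $d=6m+3m^2$. Denote the standard basis vectors by $o_v$ and $o_{vw}$, and put
\[
x_v^u=m^{-1/2}\sum_{w:\ vw\ \text{has colour}\ u}o_{vw},\qquad
\cP_i=\sum_{v\in V_i}x_v^1\circ x_v^2\circ x_v^3\quad(i=1,2).
\]
The unit vectors $x_v^u$ and $x_w^u$, $v\ne w$, are orthogonal unless $vw$ is an edge of colour $u$. Therefore, in every slice indexed by an edge, $\cP_1$ and $\cP_2$ have rank one, singular value $m^{-1/2}$, and orthogonal row and column spaces.

\emph{Step 2. The tensor.}
Put $g_1=\xi+\kappa_1\zeta$ and $g_u=\zeta+\kappa_u\xi$ for $u=2,3$. Choose $b,b'$ with $bb'+b'=g_2$ and $bb'+b=g_3$; this amounts to one quadratic equation. Define
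\[
(a_v^0,a_v^1,a_v^2,a_v^3)=\begin{cases}(0,0,1,-g_1),&v\in V_1,\\(bb',-1,b,b'),&v\in V_2.\end{cases}
\]
Let $\pi$ be a cyclic permutation of the $6m$ vertices. For small $\eta>0$, let
\begin{align*}
\T_\eta=\sum_v\Big[&a_v^0\,x_v^1\circ x_v^2\circ x_v^3
+\eta^{-1}\big(a_v^1\,o_v\circ x_v^2\circ x_v^3+a_v^2\,x_v^1\circ o_v\circ x_v^3+a_v^3\,x_v^1\circ x_v^2\circ o_v\big)\\
&+\eta^{-2}\big(x_v^1\circ o_v\circ o_v+o_v\circ x_v^2\circ o_v+o_v\circ o_v\circ x_v^3
+o_v\circ o_{\pi v}\circ o_{\pi^2v}\big)\Big].
\end{align*}
In orthonormal bases that do not depend on $\eta$, its slices have the forms
\[
\begin{pmatrix}\eta^{-2}P&\eta^{-1}B\\\eta^{-1}B'&L\end{pmatrix}\quad\mbox{(edge slices)},\qquad
\begin{pmatrix}\eta^{-2}(P+\eta B)&0\\0&0\end{pmatrix}\quad\mbox{(vertex slices)}.
\]
For the edge $vw$, the first block is spanned by $o_v,o_w$, and $P=m^{-1/2}I_2$. For a vertex $v$, the matrix $P$ is a $3\times3$ permutation matrix. In mode $1$, for instance, its rows are $x_v^2,o_v,o_{\pi v}$ and its columns are $o_v,x_v^3,o_{\pi^2v}$.

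In an edge slice of mode $u$, the Schur complement $A=L-B'P^{-1}B$ is the corresponding slice of
\[
\sum_v\Big(a_v^0-\prod_{u'\in\{1,2,3\}\setminus\{u\}}a_v^{u'}\Big)x_v^1\circ x_v^2\circ x_v^3=:\A_u .
\]
By the choice of coefficients, $\A_1=g_1\cP_1$ and $\A_u=g_u\cP_2$ for $u=2,3$. Thus every slice of $\T_\eta$ has rank $3$.

\emph{Step 3. The limit $\eta\to0$.}
Partition the mode-$u$ slices of $\D_u=\Z_u-\T_\eta$ in the same way. For bounded $D$ and small $\eta$, the slices of $\Z_u$ have rank $3$ exactly when
\begin{align*}
D_{22}&=S-L+(B'+\eta D_{21})(P+\eta^2D_{11})^{-1}(B+\eta D_{12}),\quad\rank S=1,&&\mbox{(edge slices)},\\
D_{22}&=\eta^2D_{21}(P+\eta B+\eta^2D_{11})^{-1}D_{12},&&\mbox{(vertex slices)}.
\end{align*}
Use the blocks $D_{11},D_{12},D_{21}$ and the rank one matrices $S$ as coordinates. Then $F$ is smooth in these coordinates and in $\eta$, including at $\eta=0$, where the constraints become $D_{22}=S-A$ and $D_{22}=0$. By the implicit function theorem, it suffices to find, at $\eta=0$, a critical point with positive definite Hessian and $\D_\alpha\neq0$.

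Take $\D_u=\cS_u-\A_u$, with $\cS_1=-\zeta\cP_2$ and $\cS_u=-\xi\cP_1$ for $u=2,3$. Then $\D_u=\E-\cR_u$, where
\[
\E=-\xi\cP_1-\zeta\cP_2,\qquad \cR_1=\kappa_1\zeta\cP_1,\qquad \cR_u=\kappa_u\xi\cP_2\quad(u=2,3).
\]
We have $\cR_\alpha=\theta w_1\zeta\cP_1+\theta w_{23}\xi\cP_2=-q\E$. Hence $\D_\alpha=\E/\beta\ne0$, and $\cR_u$ is indeed the residual $\beta\D_\alpha-\D_u$. By Step 1 it is normal, so the point is critical. In each edge slice, the singular values of $\cR_u$ and $\cS_u$ have ratio $\kappa_u$.

\emph{Step 4. The Hessian.}
Write a tangent vector in mode $u$ as $\W_u=\W_u'+\W_u''$, where $\W_u'$ is its orthogonal projection onto the rotation directions. Apply \eqref{hess} and \eqref{rot} to the lower right blocks of the edge slices, with $S$ in place of $Z$. This gives
\begin{equation}\label{H1}
H(W)\ge\|W\|^2-\beta\|\W_\alpha\|_F^2-\sum_u\alpha_u\kappa_u\|\W_u'\|_F^2 .
\end{equation}
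We claim that every tangent vector $\V$ of a mode $u'\ne u$ satisfies
\begin{equation}\label{overlap}
|\ip{\W_u'}\V|\le m^{-1/2}\|\W_u'\|_F\|\V\|_F .
\end{equation}
The argument is the same for all pairs of modes, so take $u=1$ and $u'=2$. Write $\W_1'=\sum c_{vw}\,o_{vw}\circ x_v^2\circ x_w^3$, summed over ordered pairs joined by an edge of colour $1$. The tensors in this sum are orthonormal, and their vertex slices vanish.

Consider an edge $vv'$ of colour $2$, named so that $S$ is a multiple of $x_v^1(x_v^3)^T$ in its slice. The slice of $\W_1'$ there lies in the lower right block and equals
\[
N=m^{-1/2}\sum_{y\in\{v,v'\}}\sum_wc_{yw}\,o_{yw}(x_w^3)^T .
\]
No vertex $w$ in this sum equals $v$ or is joined to $v$ in colour $3$. Hence $Nx_v^3=0$ and $(x_v^1)^TN=m^{-1}\sum_wc_{vw}(x_w^3)^T$. The tangent component of $N$ therefore has squared norm $m^{-2}\sum_w|c_{vw}|^2$. Each $v$ meets $m$ edges of colour $2$, and summation proves \eqref{overlap}.

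Expand $\|\W_\alpha\|_F^2$ and use \eqref{overlap} on the cross terms. We obtain
\[
\|\W_\alpha\|_F^2\le\|W''\|^2+\sum_u\alpha_u^2\|\W_u'\|_F^2+2m^{-1/2}\|W\|^2 .
\]
Substituting into \eqref{H1} and using $s_u\ge p$ gives
\[
H(W)\ge p\|W''\|^2+(1-\theta)\sum_u\alpha_us_u\|\W_u'\|_F^2-2m^{-1/2}\|W\|^2
\ge\big((1-\theta)p-2m^{-1/2}\big)\|W\|^2 .
\]
This is positive definite by the choice of $m$.
\end{proof}

\subsection{Basins under random sampling}

\begin{theorem}\label{th:low}
Suppose that either
\begin{enumerate}
\item[(a).] $p<p_-(\alpha)$ and $r=3$; or
\item[(b).] $\alpha=(\frac13,\frac13,\frac13)$, $p\le1/45$ and $r=1$.
\end{enumerate}
For every $\lambda>0$ and all large $n$, there is a real tensor $\M$, not depending on $\Omega$, with the following properties.
\begin{enumerate}
\item[(1).] $\|\M\|_F=n^{3/2}$ and $\|\M\|_\infty\le K\sqrt{\log n}$. Every $\bar M_u^{(l)}$ has rank exactly $r$, and the orthogonal projections onto its row and column spaces have diagonal entries at most $K/n$.
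\item[(2).] With probability at least $1-1/n$, problem \eqref{model} with width $r$ has $e^{cn}$ pairwise disjoint basins, throughout which
\[
\RSE\ge c,\qquad f\ge cn^3,\qquad \spk_{\log n}(\D_\alpha)\le Kn\log n .
\]
In case (b), $\RSE\ge3/4$ throughout these basins.
\end{enumerate}
\end{theorem}

By \eqref{tnn}, the minimum of $f$ is at most $3\lambda\sqrt r\,n^{3/2}$. So by Lemma \ref{lem:basin}, each of these basins contains a local minimizer that is not global, and MTRTC with fixed width fails from every starting point in it.

\begin{proof}
Take a seed $(\T,Z^\circ)$ from Lemma \ref{lem:seed3} or Lemma \ref{lem:seed1}, and put $\gamma=\|\Z_\alpha^\circ-\T\|_F/\|\T\|_F>0$. Multiplying $\M,\C,\lambda$ by $g$ and the factors by $\sqrt g$ multiplies $f$ by $g^2$. We may therefore construct $\M$ with $\|\M\|_F$ of order $\sqrt n$, work with $\lambda_0=\lambda\|\M\|_F/n^{3/2}$, and rescale at the end.

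\emph{Step 1. The tensor.}
Let $N=\lfloor(n-3)/(2d)\rfloor$ and $I_b=\{(b-1)d+1,\dots,bd\}$ for $1\le b\le N$. Partition $\mathbb Z_n$ into the \emph{blocks} $I_b$, $-I_b$ and a remainder $J=-J$, with $3\le|J|<2d+3$. Given signs $\varepsilon_b$, let $\hat\M$ equal $\varepsilon_b\T$ on $I_b^3$, and its conjugate mirror image on $(-I_b)^3$. On $J^3$ put $\sum_{j\le r}a_j\circ a_j\circ a_j$, where the $a_j\in\mathbb C^J$ are linearly independent, conjugate symmetric and without zero entries. Up to relabelling, the $a_j$ can be chosen to depend only on $|J|$. All other entries of $\hat\M$ are zero.

Then $\M$ is real, all its Fourier slices have rank $r$, and $\|\M\|_F^2=2N\|\T\|_F^2+O(1)$. The row and column spaces of $\bar M_u^{(l)}$ lie in the span of $O(1)$ Fourier vectors. This gives the bound on the projections in (1).

For $S\subset\{1,\dots,N\}$ with $|S|=\lceil0.99N\rceil$, obtain $\Z_u^S$ from $\M$ by replacing $\varepsilon_b\T$ with $\varepsilon_b\Z_u^\circ$ for $b\in S$, and likewise in the mirror blocks. Put $\D_u^S=\Z_u^S-\M$. Then
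\begin{equation}\label{size}
\|\D_\alpha^S\|_F^2=(0.99\gamma^2+o(1))\|\M\|_F^2 .
\end{equation}
Every entry of $\M$ and of $\D_\alpha^S$ is a sum of $O(n)$ terms of size $O(n^{-3/2})$, all but one carrying its own sign $\varepsilon_b$. Choose the signs at random. By the inequalities of Hoeffding and Markov, some choice gives
\begin{equation}\label{flat}
\|\M\|_\infty,\ \|\D_\alpha^S\|_\infty\le K\sqrt{\log n}/n
\end{equation}
for at least half of the sets $S$. Fix these signs and one such $S$.

\emph{Step 2. The mean Hessian.}
Let $\mathbb T$ be the space of real tangent tuples at $Z^S$. Their Fourier transforms are supported on the set $\Gamma$ of frequencies with at least two coordinates in the same block. This set has $O(n^2)$ elements, and $O(n)$ in each slice.

Let $H$ be the form \eqref{hess} at $Z^S$, computed with Fourier slices. The operator $Q$ acts on each frequency separately, and the residuals and pseudoinverses are supported on the diagonal blocks. So $H$ splits into one term for each diagonal block and one term for the remaining frequencies. On a modified block it is the Hessian of the seed. Everywhere else it is the form of $Q\succeq pI$. Hence $Z^S$ is critical for the mean model, and $H(W)\ge c_0\|W\|^2$ on $\mathbb T$, with $c_0>0$ independent of $n$ and $S$.

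\emph{Step 3. A first order correction.}
Let $W^0\in\mathbb T$ minimize $\frac12H(W)+\ip{\dO\D_\alpha^S}{\W_\alpha}$. With probability at least $1-n^{-2}$, the following statements hold.
\begin{enumerate}
\item[(i)] Every Fourier coefficient of every $\W_u^0$ is $O(\log n/n)$.
\item[(ii)] Every Fourier slice of $\dO\D_\alpha^S$ has spectral norm $O(\sqrt{\log n/n})$.
\item[(iii)] The conclusion of Lemma \ref{lem:samp} (2) holds whenever $\Lambda$ is the union of $\Gamma$ and one slice of $\mathbb Z_n^3$.
\end{enumerate}
For (i), the real or imaginary part of a Fourier coefficient is a linear functional of norm $O(1)$ on $\mathbb T$. Its value at $W^0$ is $\ip{\dO\D_\alpha^S}\B$ for a deterministic $\B$ with $\|\B\|_F=O(1/c_0)$. Apply Lemma \ref{lem:samp} (1) with $t=K\sqrt{\log n}$, and use \eqref{flat}. For (ii), apply the same lemma with $t=K\sqrt n$ to all pairs of vectors in a $1/4$-net of the unit sphere of $\mathbb C^n$, of size at most $9^{2n}$. Statement (iii) is a union bound.

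By (i), $\|W^0\|=O(\log n)$, and every Fourier slice of $\W_u^0$, in any mode, has Frobenius norm $O(\log n/\sqrt n)$. Together with (iii), this gives one more estimate.
\begin{enumerate}
\item[(iv)] Every Fourier slice of every component of $Q_\Omega W^0$ has Frobenius norm $O(\log^2n/\sqrt n)$.
\end{enumerate}

\emph{Step 4. A barrier.}
Let $\delta>0$ be a small constant, and let $W=W^0+V$ with $V\in\mathbb T$ and $\|V\|\le\delta$. Apply \eqref{chart} to each Fourier slice to obtain a real tuple $\psi=\psi(W)$. Put $Z=Z^S+W+\psi$ and $D=D^S+W+\psi$, and define
\[
\Phi(W)=\tfrac12\ip D{Q_\Omega D}+\lambda_0\sum_u\|\Z_u\|_{*,u}.
\]
Let $\omega_{ul}$ be the Frobenius norm of the $l$-th mode-$u$ Fourier slice of $\W_u$. The corresponding slice of $\psi_u$ has nuclear norm $O(\omega_{ul}^2)$. Uniformly in $V$, we have
\[
\sum\omega_{ul}^2=O(\log^2n),\qquad \sum\omega_{ul}^3=O(\|V\|^3)+o(1),\qquad \|\psi\|=O(\|V\|^2)+o(1).
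\]
Now expand:
\begin{align*}
\tfrac12\ip D{Q_\Omega D}-\tfrac12\ip{D^S}{Q_\Omega D^S}
={}&\big[\ip{QD^S}{W+\psi}+\tfrac12\ip W{QW}\big]+\ip{\dO\D_\alpha^S}{\W_\alpha}\\
&+\ip{\dO\D_\alpha^S}{\psi_\alpha}+\tfrac12\ip{\dO\W_\alpha}{\W_\alpha}+\ip{Q_\Omega W^0}\psi\\
&+\ip{Q_\Omega(V+\psi/2)}\psi .
\end{align*}
Since $QD^S$ is normal and has bounded slices, the bracket is $\frac12H(W)+O(\sum\omega_{ul}^3)$. The three terms on the second line are $o(1)$, by (ii), (iii) and (iv) respectively. The last term is $O(\|V\|^3)+o(1)$. By \eqref{tnn}, the penalty differs from its value at $Z^S$ by $O(\lambda_0\log n)=o(1)$. The definition of $W^0$ now yields
\begin{equation}\label{barrier}
\Phi(W^0+V)=\Phi(W^0)+\tfrac12H(V)+O(\|V\|^3)+o(1).
\end{equation}
Fix $\delta$ small enough. For large $n$, we then have $\Phi(W^0+V)\ge\Phi(W^0)+c_0\delta^2/5$ whenever $\|V\|=\delta$.

\emph{Step 5. The basins.}
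By \eqref{tnn} and \eqref{elim}, there is a feasible point $z^0$ with products $Z^S+W^0+\psi(W^0)$ and $f(z^0)=\Phi(W^0)$. Let $\mathcal O_S$ be the component of $\{f<\Phi(W^0)+c_0\delta^2/5\}$ that contains $z^0$. For a feasible point $z$ with products $Z$, let $W(z)$ be the orthogonal projection of $Z-Z^S$ onto $\mathbb T$. If $\|W(z)-W^0\|\le\delta$, then \eqref{chart} applies, and
\begin{equation}\label{fPhi}
f(z)\ge\Phi(W(z))+\tfrac12\|\C-\M-P_{\Omega^c}\D_\alpha\|_F^2 .
\end{equation}
Thus no point of $\mathcal O_S$ has $\|W(z)-W^0\|=\delta$. Since $\mathcal O_S$ is connected, $\|W(z)-W^0\|<\delta$ throughout it. By \eqref{barrier} and \eqref{fPhi}, all its points satisfy
\[
\|\D_\alpha-\D_\alpha^S\|_F=O(\log n),\qquad \|\C-\M-P_{\Omega^c}\D_\alpha^S\|_F=O(\log n).
\]
By (iii), $\|P_\Omega\D_\alpha^S\|_F^2=(p+o(1))\|\D_\alpha^S\|_F^2$. Hence \eqref{size} gives
\[
\RSE^2=0.99\beta\gamma^2+o(1),\qquad f\ge\tfrac12\|P_\Omega\D_\alpha\|_F^2\ge cn .
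\]
In case (b), $0.99\beta\gamma^2>0.61>(3/4)^2$.

On $\mathcal O_S$, every mode-$u$ Fourier slice of $\Z_u$ is within $O(\delta)+o(1)$ of that of $\Z_u^S$. For different sets $S$, some of the latter slices differ by a fixed positive amount. So the basins are disjoint if $\delta$ is small. By Markov's inequality, with probability at least $1-2n^{-2}$, Step 3 succeeds for at least half of the sets satisfying \eqref{flat}. This gives at least $\frac14\binom N{\lceil0.99N\rceil}\ge e^{cn}$ basins.

Finally, rescale by $g=n^{3/2}/\|\M\|_F$, which has order $n$. By \eqref{flat}, $g\|\M\|_\infty$ and $g\|\D_\alpha^S\|_\infty$ are $O(\sqrt{\log n})$. The remaining assertions follow.
\end{proof}

\begin{remark}
In case (a), the seed has singular values of very different sizes, and our constant $c$ deteriorates as $p$ approaches $p_-$. Case (b) shows that at smaller sampling ratios the phenomenon needs neither ill-conditioned slices nor a small error.
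\end{remark}

\section{Local minima above the threshold}

We now show that Theorem \ref{th:low} (a) cannot be extended beyond $p_+(\alpha)$, at any fixed rank. Three lemmas are needed. The first concerns one matrix. Its proof starts with the standard second order test for a factorization; compare \cite{BH89,HLB20}.

\begin{lemma}\label{lem:mat}
Work over $\R$ or $\mathbb C$, and let $\tau>0$. Let $(X,Y)$, of width $r\le n$, be a local minimizer of
\[
\tfrac12\|XY-B\|_F^2+\tfrac\tau2\big(\|X\|_F^2+\|Y\|_F^2\big).
\]
Put $Z=XY$, and let $\rank M\le r$. There is an orthogonal projection $\Pi$ of rank at most $2r$, with $\Pi Z=Z$ and $\Pi M=M$, such that
\[
\|\Pi(B-Z)\|_F\le\|Z-M+t\Pi(B-Z)\|_F+t\tau\sqrt r\qquad\mbox{for all }t\ge1 .
\]
\end{lemma}
\begin{proof}
Put $G=B-Z$. Stationarity gives $GY^*=\tau X$ and $X^*G=\tau Y$, and hence $X^*X=YY^*$. So $X=U\Sigma^{1/2}O^*$ and $Y=O\Sigma^{1/2}V^*$, where $U,V,O$ have $k\le r$ orthonormal columns and $\Sigma$ is positive diagonal. Moreover $G=\tau UV^*+N$, with $U^*N=0$ and $NV=0$.

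If $N\ne0$, let $\nu xy^*$ be a leading term of its singular value decomposition. Let $e$ be a unit eigenvector for the least eigenvalue $\sigma$ of $X^*X$. Along the curve $(X+\epsilon xe^*,Y+\epsilon ey^*)$, the objective changes by $\epsilon^2(\sigma+\tau-\nu)+O(\epsilon^3)$. Hence $\nu\le\sigma+\tau$, where $\sigma=0$ if $k<r$.

Add to $U(\Sigma+\tau I)V^*$ the leading $r-k$ singular terms of $N$. The result $Z^0$ is a rank-$r$ truncation of a singular value decomposition of $B$, and $\|Z^0-Z\|_F\le\tau\sqrt r$. Let $\Pi$ project onto the span of the columns of $Z^0$ and $M$, and put $N^0=\Pi(B-Z^0)$. The row and column spaces of $N^0$ are orthogonal to those of $Z^0$, and its spectral norm is at most $\sigma_r(Z^0)$. For $t\ge1$, the singular values of $Z^0+tN^0$ dominate those of $Z^0+N^0$. By the Eckart--Young theorem,
\[
\|N^0\|_F\le\|Z^0+tN^0-M\|_F .
\]
Substitute $N^0=\Pi(B-Z)-(Z^0-Z)$. The two resulting errors add up to at most $(1+(t-1))\tau\sqrt r$.
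\end{proof}

The second lemma is where the function $h_+$ arises.

\begin{lemma}\label{lem:geo}
Let $p>p_+(\alpha)$. For the modes of positive weight, put $\tilde s_u=s_u+\epsilon$ and $\tilde w_u=\alpha_u\tilde s_u$. Here $\epsilon>0$ is fixed so small that $\tilde s_u<1$ and $q>h_+(\tilde w_1,\tilde w_{23})$. Suppose that vectors $e,y_u$ in a real inner product space and a number $\eta\ge0$ satisfy
\[
\sum_u\tilde w_uy_u=-qe,\qquad \|y_u\|\le\|e+ty_u\|+(1+t)\eta\quad\mbox{for all }u\mbox{ and all }t\ge1-\tilde s_u .
\]
Then $\|e\|\le K\eta$.
\end{lemma}
\begin{proof}
The vectors may be placed in $\R^4$. By homogeneity and compactness, it suffices to show that $\eta=0$ forces all of them to vanish. If $e=0$, the choice $t=1-\tilde s_u<1$ gives $y_u=0$. So we only need to prove $e=0$.

Suppose that $\tilde w_1\le\tilde w_{23}$. Taking $t=1$ gives $-2\ip e{y_u}\le\|e\|^2$. Multiply by $\tilde w_u$ and sum to get $2q\|e\|^2\le(\tilde w_1+\tilde w_{23})\|e\|^2$. Hence $e=0$.

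Suppose now that $\tilde w_1>\tilde w_{23}$, and put $y=\sum_{u\ge2}\tilde w_uy_u$. Every $t\ge\tilde w_u/q$ is admissible for mode $u$, because $\tilde w_u/q\ge\beta\alpha_u\ge1-\tilde s_u$. Taking $t=\tilde w_1/q$ in mode $1$ gives $q\|y_1\|\le\|y\|$. If $\tilde w_{23}=0$, we are done. Otherwise take $t=\tilde w_{23}/q<1$ in the other modes. The inequality becomes
\[
(1-t^2)\|y_u\|^2-2t\ip e{y_u}\le\|e\|^2 .
\]
It is convex in $y_u$, so it also holds for the average $y/\tilde w_{23}$. That is,
\[
\|y\|/\tilde w_{23}\le\|e+y/q\|=\tilde w_1\|y_1\|/q .
\]
Since $q^2>\tilde w_1\tilde w_{23}$, the two estimates give $y_1=y=0$, and so $e=0$.
\end{proof}

The third lemma controls the sampling error uniformly. It counts sign patterns, as was done for low rank matrices in \cite{SAJ04}.

\begin{lemma}\label{lem:unif}
Let $n$ be large and $1\le r\le n$. With probability at least $1-n^{-2}$, the following holds. If $\D=\A_1+\A_2+\A_3$ with $r_u(\A_u)\le2r$ for each $u$, if $\min_ur_u(\W)\le2r$, and if $\mu>0$, then
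\[
|\ip{\dO\D}\W|\le\big(K\mu n\sqrt{r\log n}+\spk_\mu(\D)\big)\|\W\|_F .
\]
\end{lemma}
\begin{proof}
Clip the entries of $\D$ to $[-\mu,\mu]$. The result is $\D'=\frac12\int_{-\mu}^\mu\sign(\D-t)\,dt$, where the operations are entrywise, and $\|\D-\D'\|_F=\spk_\mu(\D)$. Since $\dO$ has norm at most one, it suffices to prove
\[
|\ip{\dO\sign(\D-t)}\W|\le Kn\sqrt{r\log n}
\]
when $\|\W\|_F=1$ and $\D-t$ has no zero entry.

Factor each $\A_u$ with width $2r$. The entries of $\D-t$ are then quadratic polynomials in $k=12rn^2+1$ real variables. Warren's theorem \cite{W68} states that $N\ge k$ such polynomials have at most $(8eN/k)^k$ sign patterns without zeros. If $k>n^3$, we use the trivial bound $2^{n^3}$. In both cases there are $e^{O(rn^2\log n)}$ patterns.

By \eqref{tnn}, $\W$ has factors of width $2r$ with entries of size $O(r^{1/4})$. Rounding these to a grid of mesh $n^{-7}$ gives an $n^{-2}$-net for the tensors $\W$, of size $e^{O(rn^2\log n)}$. Apply Lemma \ref{lem:samp} (1) to every pair of a pattern and a net point. Passing to the net costs at most $n^{3/2}n^{-2}\le1$.
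\end{proof}

\begin{theorem}\label{th:up}
Let $p>p_+(\alpha)$, let $n$ be large and let $1\le r\le n$. With probability at least $1-1/n$, the following holds for all $\lambda,\mu>0$ and all $\M$ of multi-tubal rank at most $(r,r,r)$. Every local minimizer of \eqref{model} with width $r$ satisfies
\begin{equation}\label{up}
\|\C-\M\|_F\le\|\D_\alpha\|_F\le K\big(\mu n\sqrt{r\log n}+\spk_\mu(\D_\alpha)+\lambda\sqrt r\big).
\end{equation}
\end{theorem}
\begin{proof}
Fix $\epsilon$ as in Lemma \ref{lem:geo}. By Lemmas \ref{lem:samp} and \ref{lem:unif}, with the stated probability the conclusion of Lemma \ref{lem:unif} holds, and
\begin{equation}\label{slab}
\|P_{\Omega^c}\W\|_F^2\ge(\beta-\epsilon)\|\W\|_F^2
\end{equation}
for every $\W$ whose Fourier transform is supported on the slices $l$ and $-l$ of one mode.

At a local minimizer, \eqref{elim} gives $\C=\M+P_{\Omega^c}\D_\alpha$. This proves the first inequality in \eqref{up}. Put
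\[
\E=\beta\D_\alpha,\qquad \G_u=\C-\Z_u=\E-\D_u-\dO\D_\alpha,\qquad y_u=(\E-\D_u)/\tilde s_u .
\]
Then $\sum_u\tilde w_uy_u=\E-\D_\alpha=-q\E$.

Perturb the transformed slices $l$ and $-l$ of $\X_u$ and $\Y_u$, keeping the factors real, and reoptimize $\C$. Let $\W$ be the resulting change of $\Z_u$. By \eqref{slab}, the term $\frac12\ip D{Q_\Omega D}$ changes by
\[
\alpha_u\Big(-\ip{\G_u}\W+\tfrac12\|\W\|_F^2-\tfrac{\alpha_u}2\|P_{\Omega^c}\W\|_F^2\Big)
\le\alpha_u\Big(-\ip{\G_u}\W+\tfrac{\tilde s_u}2\|\W\|_F^2\Big).
\]
Both sides vanish at $\W=0$. Hence $(\bar X_u^{(l)},\bar Y_u^{(l)})$ is a local minimizer of the function in Lemma \ref{lem:mat}, where $\tau=\lambda/\tilde w_u$ and $B$ is the corresponding slice of $\Z_u+\G_u/\tilde s_u$. The field is $\R$ if $l=-l$, and $\mathbb C$ otherwise.

Apply that lemma with $M=\bar M_u^{(l)}$, and choose conjugate projections for $l$ and $-l$. Together they form an orthogonal projection $\Pi_u$ on real tensors. It fixes $\D_u$, and its range consists of tensors with $r_u\le2r$. Minkowski's inequality over $l$ gives, for $t\ge1$,
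\[
\|\Pi_u\G_u/\tilde s_u\|_F\le\|\D_u+t\Pi_u\G_u/\tilde s_u\|_F+t\tau\sqrt r .
\]
Let $\eta$ be the expression in parentheses in \eqref{up}. Lemma \ref{lem:unif}, with $\W=\Pi_u\dO\D_\alpha$, shows that $\|\Pi_u\dO\D_\alpha\|_F\le K\eta$. Therefore
\[
\|\Pi_uy_u\|_F\le\|\D_u+t\Pi_uy_u\|_F+Kt\eta .
\]
On the orthogonal complement of the range of $\Pi_u$, the tensor $\D_u$ vanishes, and $t\ge1$. So the same inequality holds without $\Pi_u$. Substituting $\D_u=\E-\tilde s_uy_u$ and renaming $t$, we get
\[
\|y_u\|_F\le\|\E+ty_u\|_F+K(1+t)\eta\qquad\mbox{for all }t\ge1-\tilde s_u .
\]
Lemma \ref{lem:geo} now gives $\beta\|\D_\alpha\|_F\le K\eta$.
\end{proof}

\begin{remark}
Fix $r$ and $\lambda$, normalize $\|\M\|_F=n^{3/2}$, and take $\mu=\log n$. For $p>p_+$, estimate \eqref{up} gives
\[
\RSE\le K\Big(\sqrt{r\log^3n/n}+n^{-3/2}\spk_{\log n}(\D_\alpha)\Big)
\]
for large $n$. So every local minimizer with $\spk_{\log n}(\D_\alpha)=o(n^{3/2})$ has vanishing relative error. For $p<p_-$, Theorem \ref{th:low} gives exponentially many local minimizers in this same class whose error does not vanish. When $p_-=p_+$, this number is therefore the exact threshold for the class. Theorem \ref{th:up} does not exclude local minimizers whose error is concentrated in large entries.
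\end{remark}

\begin{remark}
The choice $\alpha=(1,0,0)$ gives the regularized TCTF model, up to a permutation of the modes, and here $p_+=0$. Thus for the tensors of Theorem \ref{th:low}, at the same sampling ratio, none of the three single-mode models has basins of the kind described there.
\end{remark}

\section{Conclusion}

Coupling tubal factorizations along several modes creates spurious local minima at constant sampling ratios. They occur for incoherent tensors, with random sampling and with the correct factor width. They trap MTRTC on open sets of starting points, so its convergence to stationary points cannot be upgraded to recovery from almost every start when $p<p_-(\alpha)$. Among local minima whose error is spread over the entries, the threshold is determined exactly when at most two modes are used or one weight dominates. For three equal weights it lies between $0.262$ and $0.275$. Closing this gap, and deciding whether a random start reaches these basins, remain open.

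\begin{thebibliography}{99}
\small
\bibitem{AHLL26} E. Agyei-Kodie, L. Huang, S. Li and X. Liang, Strict-saddle landscapes and multi-rank geometry in low-tubal-rank tensor sensing, arXiv:2609.37865, 2026.
\bibitem{ACT22} M. I. Assoweh, S. Chr\'etien and B. Tamadazte, Low tubal rank tensor recovery using the B\"urer--Monteiro factorisation approach. Application to optical coherence tomography, \emph{J. Comput. Appl. Math.}, 2022.
\bibitem{BH89} P. Baldi and K. Hornik, Neural networks and principal component analysis: learning from examples without local minima, \emph{Neural Networks} 2 (1989), 53--58.
\bibitem{GLM16} R. Ge, J. D. Lee and T. Ma, Matrix completion has no spurious local minimum, \emph{NeurIPS}, 2016.
\bibitem{HLB20} W. Ha, H. Liu and R. F. Barber, An equivalence between critical points for rank constraints versus low-rank factorizations, \emph{SIAM J. Optim.} 30 (2020), 2927--2955.
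\bibitem{KM11} M. E. Kilmer and C. D. Martin, Factorization strategies for third-order tensors, \emph{Linear Algebra Appl.} 435 (2011), 641--658.
\bibitem{LFLY18} C. Lu, J. Feng, Z. Lin and S. Yan, Exact low tubal rank tensor recovery from Gaussian measurements, \emph{IJCAI}, 2018, 2504--2510.
\bibitem{OJFEH15} S. Oymak, A. Jalali, M. Fazel, Y. C. Eldar and B. Hassibi, Simultaneously structured models with application to sparse and low-rank matrices, \emph{IEEE Trans. Inform. Theory} 61 (2015), 2886--2908.
\bibitem{SAJ04} N. Srebro, N. Alon and T. Jaakkola, Generalization error bounds for collaborative prediction with low-rank matrices, \emph{NeurIPS}, 2004.
\bibitem{T12} J. A. Tropp, User-friendly tail bounds for sums of random matrices, \emph{Found. Comput. Math.} 12 (2012), 389--434.
\bibitem{WLJZ20} A. Wang, C. Li, Z. Jin and Q. Zhao, Robust tensor decomposition via orientation invariant tubal nuclear norms, \emph{AAAI}, 2020.
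\bibitem{W68} H. E. Warren, Lower bounds for approximation by nonlinear manifolds, \emph{Trans. Amer. Math. Soc.} 133 (1968), 167--178.
\bibitem{XHYS15} Y. Xu, R. Hao, W. Yin and Z. Su, Parallel matrix factorization for low-rank tensor completion, \emph{Inverse Probl. Imaging} 9 (2015), 601--624.
\bibitem{YZLS22} B. Yal\c{c}\i n, H. Zhang, J. Lavaei and S. Sojoudi, Factorization approach for low-complexity matrix completion problems: exponential number of spurious solutions and failure of gradient methods, arXiv:2110.10279, 2021.
\bibitem{YZH20} Q. Yu, X. Zhang and Z.-H. Huang, Multi-tubal rank of third order tensor and related low rank tensor completion problem, arXiv:2012.05065, 2020.
\bibitem{ZJSL18} R. Y. Zhang, C. Josz, S. Sojoudi and J. Lavaei, How much restricted isometry is needed in nonconvex matrix recovery?, \emph{NeurIPS}, 2018.
\bibitem{ZSL19} R. Y. Zhang, S. Sojoudi and J. Lavaei, Sharp restricted isometry bounds for the inexistence of spurious local minima in nonconvex matrix recovery, \emph{J. Mach. Learn. Res.} 20 (2019), no. 114, 1--34.
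\bibitem{ZA17} Z. Zhang and S. Aeron, Exact tensor completion using t-SVD, \emph{IEEE Trans. Signal Process.} 65 (2017), 1511--1526.
\bibitem{ZHZ18} Y.-B. Zheng, T.-Z. Huang, X.-L. Zhao, T.-X. Jiang, T.-Y. Ji and T.-H. Ma, Tensor $N$-tubal rank and its convex relaxation for low-rank tensor recovery, arXiv:1812.00688, 2018.
\bibitem{ZLLZ18} P. Zhou, C. Lu, Z. Lin and C. Zhang, Tensor factorization for low-rank tensor completion, \emph{IEEE Trans. Image Process.} 27 (2018), 1152--1163.
\end{thebibliography}

\end{document}
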